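\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Multilinearity Characterisation\\
for Task Allocation with Execution Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of tasks to agents who may fail and who privately
know their chances of success. Zhao, Ramchurn and Jennings showed that the
mechanism based on post-execution verification (PEV) is ex-post truthful
exactly when valuations are multilinear in these chances. We give a shorter
proof, with the expected utility used in their proofs and under the assumptions
implicit there: at least two allocations, and a domain in which success
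probabilities are unrestricted, the other agents can have multilinear
valuations, and one agent's values can be shifted. Necessity follows from one
explicit type profile, at which the allocation rule and one agent rank the
allocations in opposite orders. That agent gains by replacing a single
probability in her report with $0$ or $1$, so no valuation needs to be
misreported.
\end{abstract}

\section{Introduction}
We consider a group of agents who share out tasks that they are not certain to
complete. Each agent privately knows her probability of success (PoS), and her
value for an allocation may depend on everybody's PoS. A designer wants the
allocation of greatest total value, and so has to elicit both values and
probabilities.

The payments of \citet{Groves} do not achieve this, because an agent can
inflate the others' apparent values by overstating her own reliability.
\citet{Porter} removed this incentive by making payments depend on whether the
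tasks were completed, which is known as post-execution verification (PEV).
\citet{Ramchurn} extended the approach to several requesters and to
probabilities aggregated from many opinions (trust), building on
\citet{Mezzetti}. For general valuations, \citet{ZRJ}, henceforth ZRJ, proved
that the PEV-based mechanism is ex-post truthful if and only if every valuation
is multilinear in PoS (their Theorems~1 and~2). The same authors had used
essentially the same argument in a ridesharing model \citep{Ride}. We know of
no other proof.\footnote{They also published a related conference paper
\citep{AAMAS}, whose text we have not seen. Our comparisons are with the two
arXiv papers.}

The substance of the theorem is necessity. ZRJ expand an agent's utility at two
allocations into welfare plus error terms, argue that the two errors can be
made unequal, and then adjust a valuation in a different way according to which
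error is larger.

In this paper, we replace those steps with one construction. We arrange that
one allocation has welfare $-d$ but is worth $d$ to some agent, where $d\neq0$,
while every other allocation scores zero on both counts. Truthful reporting
then gives her the worse outcome, and an averaging argument shows that a
reported PoS of $0$ or $1$ gives her the better one. This proves the
characterisation whenever there are at least two allocations and the domain is
rich (Definition~\ref{def:rich}), as it is for ZRJ's unconstrained valuations.
Their proof relies on both conditions, and the theorem is false if either is
dropped. Our proof uses only the definitions.

\section{The Model}
The model is that of ZRJ. Let $N=\{1,\dots,n\}$ be the agents and $T$ a finite
set of task allocations. We assume $|T|\ge2$ throughout. Under $\sigma\in T$,
agent $k$ completes her tasks with \textbf{probability of success}
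$p_k^\sigma\in[0,1]$. Write $p_k=(p_k^\sigma)_{\sigma\in T}$ and
$p^\sigma=(p_k^\sigma)_{k\in N}$. Her \textbf{valuation} is a function
$v_k:T\times[0,1]^N\to\mathbb R$ from a set $\mathcal V_k$ of admissible
valuations. No continuity is assumed. Her \textbf{type} is
$\theta_k=(v_k,p_k)\in\mathcal V_k\times[0,1]^T$, and hats denote reports. The
\textbf{social welfare} is $W=\sum_{k\in N}v_k$.

For $q\in[0,1]^N$, let $(b,q_{-j})$ be $q$ with its $j$th coordinate replaced
by $b$. Averaging over the success or failure of $j$ defines a linear operator
on valuations:
\begin{equation}\label{eq:E}
E_jv(\sigma,q)=q_j\,v(\sigma,(1,q_{-j}))+(1-q_j)\,v(\sigma,(0,q_{-j})).
\end{equation}

\begin{definition}
A valuation $v$ is \textbf{multilinear in PoS} if $E_jv=v$ for every $j\in N$.
\end{definition}

\subsection{Solution Concepts}
A mechanism collects reported types, chooses an allocation and charges
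payments.

\begin{definition}
An allocation rule $\pi^*$ is \textbf{efficient} if $\pi^*(\hat\theta)$ always
maximises the reported welfare $\sum_k\hat v_k(\sigma,\hat p^\sigma)$ over
$\sigma\in T$. Ties may be broken in any way.
\end{definition}

\begin{definition}
A mechanism is \textbf{ex-post truthful} if there is no type profile at which
an agent can raise her expected utility by misreporting while the others report
truthfully.
\end{definition}

\subsection{Rich Domains}
A necessity result needs a supply of types. A \textbf{shift} of $v$ is a
valuation $(\sigma,q)\mapsto v(\sigma,q)+c(\sigma)$, where $c:T\to\mathbb R$.
It attaches a fixed cost or benefit to each allocation.

\begin{definition}\label{def:rich}
The domain is \textbf{rich} if, for every $i\in N$ and $v_i\in\mathcal V_i$,
there are multilinear valuations $v_k\in\mathcal V_k$ $(k\ne i)$ and an agent
$\ell\in N$ such that every shift of $v_\ell$ lies in $\mathcal V_\ell$.
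\end{definition}

Unconstrained valuations form a rich domain. So does any domain with $n\ge2$
that admits all PoS-independent valuations. The definition makes explicit two
steps of ZRJ's proof, which takes all agents but one to be multilinear and
freely adjusts one agent's values.

\section{Truthfulness of the PEV-Based Mechanism}
The PEV-based mechanism $(\pi^*,x^{PEV})$ chooses an efficient allocation
$\sigma=\pi^*(\hat\theta)$ and waits for its execution. With $b=1$ if agent $j$
succeeds and $b=0$ if she fails, it charges her
\begin{equation}\label{eq:pay}
x_j^{PEV}=h_j(\hat\theta_{-j})-\sum_{k\ne j}\hat v_k(\sigma,(b,p^\sigma_{-j})).
\end{equation}
As in ZRJ, the probabilities $p^\sigma_{-j}$ here are the true ones, which is
how verification enters the model. They take $h_j$ to be the best welfare
attainable without $j$. We allow any function of the others' reports.

Agent $j$'s utility in outcome $b$ is $v_j(\sigma,(b,p^\sigma_{-j}))-x_j^{PEV}$,
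and $b=1$ has probability $p_j^\sigma$. This is how utility is computed in the
proofs of both of ZRJ's theorems (Section~\ref{sec:exante} treats an
alternative). If the others are truthful, her utility in outcome $b$ is thus
$W(\sigma,(b,p^\sigma_{-j}))-h_j(\theta_{-j})$. Any report of hers that leads
to $\sigma$ therefore gives her expected utility
\begin{equation}\label{eq:u}
E_jW(\sigma,p^\sigma)-h_j(\theta_{-j}).
\end{equation}
She cannot affect the second term, so we call $E_jW(\sigma,p^\sigma)$ her
\textbf{payoff} from $\sigma$.

\subsection{Multilinearity is Sufficient}
This direction is the usual Groves argument, as it is in ZRJ.

\begin{theorem}\label{thm:suff}
If every admissible valuation is multilinear in PoS, then $(\pi^*,x^{PEV})$ is
ex-post truthful.
\end{theorem}
\begin{proof}
We have $E_jW=W$, so $j$'s payoff from $\sigma$ is $W(\sigma,p^\sigma)$. This
is what $\pi^*$ maximises when she too reports truthfully.
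\end{proof}

\subsection{Multilinearity is Necessary on Rich Domains}
We now show that one non-multilinear valuation is enough to create a profitable
misreport.

\begin{theorem}\label{thm:nec}
Let $|T|\ge2$. Suppose that $v_i$ is not multilinear in PoS and that every
$v_k$ with $k\ne i$ is, and pick any $\ell\in N$. After a suitable shift of
$v_\ell$, there are true PoS at which some agent, facing truthful opponents in
$(\pi^*,x^{PEV})$, strictly gains by misreporting one PoS as $0$ or $1$.

In particular, if $(\pi^*,x^{PEV})$ is ex-post truthful on a rich domain, then
every admissible valuation is multilinear in PoS.
\end{theorem}
\begin{proof}
Choose $j\in N$ (possibly $j=i$), $\tau\in T$ and $q\in[0,1]^N$ with
\[
2d:=E_jv_i(\tau,q)-v_i(\tau,q)\ne0.
\]
Set $p^\tau=q$, set $p^\sigma=\mathbf 0$ for $\sigma\ne\tau$, and shift
$v_\ell$ so that
\begin{equation}\label{eq:norm}
W(\tau,q)=-d,\qquad W(\sigma,\mathbf 0)=0\quad(\sigma\ne\tau).
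\end{equation}
The shift and the multilinear valuations contribute nothing to $E_jW-W$. Hence
$j$'s payoff from $\tau$ is $E_jW(\tau,q)=-d+2d=d$. Her payoff from any other
$\sigma$ is $E_jW(\sigma,\mathbf 0)=W(\sigma,\mathbf 0)=0$.

If she is truthful, then by \eqref{eq:norm} $\tau$ is chosen exactly when
$d<0$, so her payoff is $\min(d,0)$.

By \eqref{eq:E}, $d=E_jW(\tau,q)$ is a weighted average of the two numbers
$W(\tau,(b,q_{-j}))$, $b\in\{0,1\}$, so one of them has the same strict sign as
$d$. Reporting that $b$ in place of $q_j$ makes this number the reported
welfare of $\tau$, and leaves all other allocations at $0$. Now $\tau$ is
chosen exactly when $d>0$, so her payoff is $\max(d,0)$. She gains $|d|>0$.

On a rich domain, take the $v_k$ and $\ell$ from Definition~\ref{def:rich}.
Then both the profile and the misreport are admissible.
\end{proof}

Theorems~\ref{thm:suff} and~\ref{thm:nec} together are ZRJ's characterisation.
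When $n\ge2$ we may take $\ell\ne i$, which leaves $v_i$ untouched. This covers
the form in which ZRJ explain their result, where $v_i$ is given and the other
agents' types vary. Since only a probability is misreported, the manipulation
is available even if the designer knows all the valuations.

For illustration, take ZRJ's two-agent delivery example in its non-multilinear
variant: $T=\{\tau,\tau'\}$, $v_1=0$, $v_2(\tau,q)=q_1^2q_2$ and
$v_2(\tau',q)=q_2$. With $j=\ell=1$ and $q=(1/2,1)$ we get $d=1/8$. The
construction sets $p^{\tau'}=\mathbf 0$ and gives agent~1 a fixed cost of $3/8$
for $\tau$. Table~\ref{tab:eg} shows her gain from claiming certain success.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
report $\hat p_1^\tau$ & reported welfare of $\tau$, $\tau'$ & choice & payoff of agent 1\\
\hline
$1/2$ (true) & $-1/8$, \ $0$ & $\tau'$ & $0$\\
$1$ & $5/8$, \ $0$ & $\tau$ & $1/8$\\
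\hline
\end{tabular}
\caption{The construction of Theorem~\ref{thm:nec} in the delivery example.}
\label{tab:eg}
\end{table}

\section{Extension to Trust}
In the trust model of \citet{Ramchurn}, as formulated by ZRJ, each agent $k$
privately holds an opinion $p_{k,j}^\sigma\in[0,1]$ about each agent $j$. The
true PoS of $j$ is
$\rho_j^\sigma=f_j^\sigma(p_{1,j}^\sigma,\dots,p_{n,j}^\sigma)$, for a fixed
aggregation function $f_j^\sigma:[0,1]^N\to[0,1]$. The mechanism
$\mathcal M^{trust}$ maximises reported welfare at the aggregated reported
opinions. Its payments are still \eqref{eq:pay}, with the true PoS now being
$\rho$.

\begin{corollary}\label{cor:trust}
If every admissible valuation is multilinear in PoS, then $\mathcal M^{trust}$
is ex-post truthful, whatever the aggregation functions. The converse holds if
every $f_j^\sigma$ is onto $[0,1]$, and every $\mathcal V_k$ is closed under
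shifts and contains a multilinear valuation.
\end{corollary}
\begin{proof}
Reports do not change $\rho$, so \eqref{eq:u} and the proof of
Theorem~\ref{thm:suff} hold with $\rho$ in place of $p$.

For the converse, suppose that some admissible valuation is not multilinear,
and take the profile built in Theorem~\ref{thm:nec}. The aggregation functions
are onto and have disjoint sets of arguments, so some opinions give $\rho=p$.
Truthful reporting gives $j$ the payoff $\min(d,0)$. She can force any
allocation by reporting a shift of her valuation that favours it enough, and so
can obtain $\max(d,0)$.
\end{proof}

ZRJ's Corollary~1, whose proof is omitted there, also lists multilinearity of
the aggregation as necessary. For the mechanism just described, that clause
does not hold. For $n\ge2$ the minimum of the opinions is not a multilinear
function, yet the first part of Corollary~\ref{cor:trust} applies to it. This
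is in keeping with \citet{Ramchurn}, who already allow general trust functions
in their setting.

\section{Discussions}
\subsection{Link to the Earlier Proof}
The quantity $E_jv_i-v_i$ is ZRJ's error term $\delta_i$, and the plan of
adjusting a valuation until welfare and utility disagree is theirs. Placing a
value inside such a gap is also familiar from the uniqueness proof for Groves
payments \citep{GL}. A profitable overstatement of PoS, for one particular
valuation, appears in \citet{Ride}.

Three choices shorten the argument. First, setting the PoS to zero outside
$\tau$ makes every other error term vanish, so there is no need to find a
setting in which two errors differ. Second, the single normalisation
\eqref{eq:norm} replaces both the preliminary step of making $\tau$ optimal and
the two sign-dependent adjustments, and it handles all competing allocations at
once. Third, the misreport is read off from the average that defines $E_j$.
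None of this distinguishes $j=i$ from $j\ne i$, whereas the earlier proof is
written only for $j\ne i$.

The proof needs even less than richness. Any multilinear adjustment achieving
\eqref{eq:norm} can replace the shift. Moreover, adding one constant to all
allocations changes no comparison, so nonnegative shifts are enough.

\subsection{When the Domain is Not Rich}
The hypotheses that we have made explicit cannot be deleted. Let
$g(\sigma,q)=q_1^2$, which is not multilinear. In each case below the mechanism
is ex-post truthful by \eqref{eq:u}.
\begin{enumerate}
\item \emph{One allocation.} If $|T|=1$, no report affects the allocation,
whatever the valuations.
\item \emph{No shifts.} Let $n=2$, $\mathcal V_1=\{g+c\}$ and
$\mathcal V_2=\{0\}$, where $c$ is $2$ at one allocation and $0$ elsewhere.
That allocation is always chosen.
\item \emph{No multilinear opponents.} Let $n=2$, and let $\mathcal V_1$ and
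$\mathcal V_2$ consist of the shifts of $g$ and of $-g$ respectively. Then $W$
never depends on the PoS, so $E_jW=W$.
\end{enumerate}

\subsection{When Agents Value Allocations Before Execution}\label{sec:exante}
The utility displayed in ZRJ's model section can also be read as
$v_j(\sigma,p^\sigma)$ minus the expected payment. This agrees with the utility
in their proofs when $E_jv_j=v_j$, but not in general. The same argument
settles this reading, under which a valuation's dependence on its owner's PoS
is unrestricted.

\begin{proposition}
With this alternative utility, $(\pi^*,x^{PEV})$ is ex-post truthful on a rich
domain if and only if $E_jv_i=v_i$ for all $i\ne j$ and all
$v_i\in\mathcal V_i$.
\end{proposition}
\begin{proof}
The payoff of $j$ is now $v_j+\sum_{k\ne j}E_jv_k$, evaluated at
$(\sigma,p^\sigma)$. Under the stated condition this equals $W$, and the proof
of Theorem~\ref{thm:suff} applies. If the condition fails for some $i\ne j$,
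run the proof of Theorem~\ref{thm:nec} with that pair. There $v_j$ is
multilinear, so the two utilities coincide for $j$ and she again gains $|d|$.
\end{proof}

\section{Conclusions}
We gave a short proof of ZRJ's theorem that, on a rich domain with at least two
allocations, the PEV-based mechanism is ex-post truthful if and only if
valuations are multilinear in PoS. The mechanism maximises $W$, while agent $j$
wants to maximise $E_jW$. Multilinearity makes these objectives equal. Without
it, placing all competing allocations halfway between the two makes the
objectives opposite, and the agent profits by claiming that she is certain to
succeed or certain to fail.

\end{document}
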